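\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A law of robustness for Bregman divergence losses\\
with arbitrary weights and many outputs}
\author{Claude}
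\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of robustness of Bubeck and Sellke says that a model with $p$ parameters
which fits $n$ noisy samples in dimension $d$ has Lipschitz constant at least
about $\sqrt{nd/p}$. Das, Batra and Srivastava extended it to Bregman divergence
losses and responses in $\R^K$. Their theorem needs bounded parameters and loses
a factor of $K$. Later work removed the bound on the parameters for two-layer
networks with piecewise linear activations, and reduced the factor to $\sqrt K$
for the square loss. We show that no parameterization is needed when the
covariate distribution is a mixture of Lipschitz images of Gaussians: a class of
pseudo-dimension $V$ obeys the law with the rate $\sqrt{nd/V}$. For scalar
responses this is optimal up to an absolute constant. It yields the law for ReLU
networks of every depth with arbitrary weights. Under the original hypotheses of
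Das, Batra and Srivastava, we also prove a bound with no dependence on $K$, and
we reduce their factor $K$ for the cross-entropy loss to $\sqrt{\log K}$.
Finally, for data on the sphere we prove the two-layer conjecture of Bubeck, Li
and Nagaraj for every continuous activation up to a factor $\sqrt{\log d}$, and
for polynomial activations without that factor.
\end{abstract}

\section{Introduction}

Neural networks are usually given many more parameters than they need in order
to fit their training data. Experiments such as those of Madry et
al.~\cite{Madry} indicate that the surplus helps a network to withstand small
perturbations of its input. Bubeck, Li and Nagaraj~\cite{BLN} proposed a
quantitative form of this observation. They conjectured that a two-layer network
with $m$ neurons which fits random signs at $n$ random points of the sphere has
Lipschitz constant $\Omega(\sqrt{n/m})$, for any Lipschitz activation and any
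weights.

Bubeck and Sellke~\cite{BS} proved such a \emph{law of robustness} for all
classes with a bounded Lipschitz parameterization, assuming that the covariate
distribution is a mixture of isoperimetric distributions. Das, Batra and
Srivastava~\cite{DBS} carried it over to Bregman divergence losses and responses
in $\R^K$. Suppose that the $p$ parameters range over a set of diameter $W$ and
that the model is $J$-Lipschitz in them. Omitting the confidence term and the
constants that depend on the loss, their main theorem says that a model $f$ whose
training loss is $\epsilon$ below the noise level satisfies
\begin{equation}\label{eq:old}
 \Lip(f)\gtrsim \frac{\epsilon}{K}\sqrt{\frac{nd}{p\log(1+KJW/\epsilon)}}.
\end{equation}

This bound has two limitations. First, it is vacuous when the weights are
unrestricted, although a network with enormous weights may well compute a
function with a small Lipschitz constant. Second, it deteriorates with the number
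of outputs, which in classification is the number of classes. We address both.

\subsection{Our Contribution}

The factor $JW$ cannot simply be deleted from \eqref{eq:old}, because a single
real parameter can encode arbitrarily many functions. We therefore measure a class
by its \emph{pseudo-dimension}, the analogue of the VC dimension for real
functions, which does not see the size of the weights. We state our bounds for
the \emph{dual map} $g=\nabla\phi\circ f$, where $\phi$ generates the loss. For
the square loss $g=2f$, and for the cross-entropy loss one may take $g$ to be the
vector of logits.

\begin{theorem}[\textbf{Main theorem (informal, see Theorem~\ref{thm:main})}]
Consider a class of predictors with bounded dual maps, and let $n$ be
sufficiently large. With high probability, the dual map $g$ of every predictor
that fits the samples $\epsilon$ below the noise level satisfies the following.
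\begin{enumerate}
\item[(a)] Under the hypotheses of \cite{DBS},
\[
 \Lip(g)\gtrsim \epsilon^2\sqrt{\frac{nd}{p\log(2+JW/\epsilon)}}.
\]
The hidden constant and the required $n$ do not otherwise depend on $K$ once
$\phi$ and the Euclidean norms of the responses and dual maps are bounded.
\item[(b)] If the covariate distribution is a mixture of Lipschitz images of
Gaussians and the dual maps have pseudo-dimension $V$, then
\[
 \Lip(g)\gtrsim \frac{\epsilon}{\Lambda}\sqrt{\frac{nd}{V}}.
\]
Here $\Lambda=O(1)$ for scalar responses, $\Lambda=O(\log K)$ for $K$-class
classification, and $\Lambda=O(K)$ for responses in $[-1,1]^K$.
\end{enumerate}
\end{theorem}

For scalar ReLU networks with $p$ parameters, $D$ layers and arbitrary weights,
part (b) gives $\Lip(f)\gtrsim\epsilon\sqrt{nd/(pD\log p)}$. The method also
reaches some classes of infinite pseudo-dimension. In Theorem~\ref{thm:ridge} we
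prove
\[
 \Lip(f)\gtrsim\epsilon\sqrt{\frac{n}{m\log d}}
\]
for two-layer networks of width $m$ on the sphere, with arbitrary weights and
arbitrary continuous activations. The activations may differ between neurons and
may be chosen after seeing the data.

\medskip
\noindent\textbf{Comparison to earlier laws of robustness.}

\emph{Arbitrary weights.} The strongest earlier result that we know of is due to
Shmalo~\cite{Shmalo}. For spherical or Gaussian data and two-layer networks with
a fixed piecewise linear activation, he obtains
$\epsilon\sqrt{n/(m\log(mnd/\epsilon))}$. On the sphere the logarithm improves
to about $\log(md)$ when $n\gtrsim md^2\log(md)$. His proof bounds the
coefficient of each kink by the Lipschitz constant, and so it is specific to one
hidden layer and to activations with kinks. His results for general activations
concern very small widths. We allow any depth for ReLU networks. At depth two, on
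the sphere, we allow any continuous activation and any width, and only $\log d$
remains. Bubeck and Sellke~\cite{BS} exhibit a three-layer network with unbounded
weights and a specially constructed activation that violates the law. Hence one
cannot allow arbitrary depth and arbitrary activations together.

\emph{Many outputs.} For the square loss with responses in the unit ball of
$\R^K$, Peter~\cite{PeterMod} improved the factor $\epsilon/K$ in \eqref{eq:old}
to $\epsilon/\sqrt K$, and to $\epsilon$ if the noise is independent of the
covariate. We obtain $\max\{\epsilon^2,\epsilon/\sqrt K\}$ for arbitrary noise, so
that for fixed $\epsilon$ the law does not deteriorate with $K$. For the
cross-entropy loss we improve the factor $\epsilon/K$ of \cite{DBS} to
$\epsilon/\sqrt{\log K}$, and we drop their assumption that every class has
conditional probability bounded away from zero. The formal version of part (a)
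contains the main theorem of \cite{DBS}, up to absolute constants.

\emph{Our proof technique.} As in \cite{BS,DBS}, overfitting forces $g$ to
correlate with the noise. Those papers bound the correlation by covering the class
in the supremum norm, which a bound on the pseudo-dimension does not permit. We
use a semigroup identity to rewrite the correlation in terms of the
\emph{gradients} of smoothed functions, evaluated at noisy copies of the samples
and paired with random directions. After conditioning on the noisy copies, we
only have to cover a bounded set of gradient vectors, and this can be done by
counting sign patterns. The identity is a form of the Maurey--Pisier
argument~\cite{Pisier}; compare also its analogue on the discrete cube due to
Ivanisvili, van Handel and Volberg~\cite{IVV}. For part (a) we square the
correlation and introduce a second, independent maximizer. This replaces the
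vector-valued class by the scalar class of inner products $\ip{g}{g'}$.

\emph{Remark on the hypotheses.} The assumption on the covariates in part (b)
implies isoperimetry, and we do not know whether isoperimetry alone would suffice.
It covers the usual examples: Gaussians, the sphere, the solid cube, strongly
log-concave distributions, and Lipschitz images of these.

\subsection{Related work}

\paragraph{Other covariate distributions}
Wu, Huang and Zhang~\cite{WHZ} prove weaker laws without isoperimetry. Peter
treats exponential concentration~\cite{PeterLC}, as well as heterogeneous
mixtures and dependent samples~\cite{PeterMod}. The bounds in these papers that
involve the number of parameters assume a bounded parameterization. We do not
pursue their extensions of the data model.

\paragraph{Other theoretical works}
Gao et al.~\cite{Gao} prove a lower bound on the VC dimension of classes that
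robustly interpolate \emph{every} well-separated data set. Part (b) concerns a
typical data set and gives the whole tradeoff with the Lipschitz constant. Laws
for discontinuous classifiers appear in \cite{vonBerg}, and the relation to robust
generalization is studied in \cite{More}. Maiorov~\cite{Maiorov} combined
polynomial projections with sign counting to prove lower bounds for approximation
by ridge functions, and Section~\ref{sec:ridge} uses the same combination.

\section{Preliminaries}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\Lip(g)$ for the Lipschitz
constant of $g$ on its domain, with Euclidean norms on both sides. Put
$\Lip_\infty(g)=\max_\ell\Lip(g_\ell)$, so that $\Lip_\infty(g)\le\Lip(g)$. The
letter $C$ denotes absolute constants, and from now on $a\lesssim b$ means
$a\le Cb$. The map $\clip_M$ projects $\R$ onto $[-M,M]$. The variables
$\theta_1,\theta_2,\dots$ are uniform signs, independent of each other and of
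everything else. Suprema inside expectations range over uniformly Lipschitz
families. They can therefore be restricted to countable subfamilies, and are
measurable.

\paragraph{Bregman divergence losses}
Let $\Delta\subseteq\R^d$, let $\Omega\subset\R^K$ be compact and convex, and let
$\phi:\Omega\to\R$ be continuous and convex. Write $d_1,d_2,d_\infty$ for the
$\ell_1$, $\ell_2$ and $\ell_\infty$ diameters of $\Omega$, and put
$\omega=\max\phi-\min\phi$.

\begin{definition}[\textbf{Predictor and dual map}]
A \emph{predictor} is a map $f:\Delta\to\Omega$ together with a \emph{dual map}
$g:\Delta\to\R^K$ such that $g(x)$ is a subgradient of $\phi$ at $f(x)$. Its loss
at $(x,y)\in\Delta\times\Omega$ is
\[
 D_\phi(y,f(x))=\phi(y)-\phi(f(x))-\ip{g(x)}{y-f(x)}\ \ge 0.
\]
\end{definition}

For differentiable $\phi$ we take $g=\nabla\phi\circ f$, which gives the usual
Bregman divergence.

\begin{example}\label{ex:loss}
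The square loss has $\phi(y)=\|y\|^2$ and $g=2f$. For the cross-entropy loss,
$\Omega$ is the probability simplex and $\phi(y)=\sum_\ell y_\ell\log y_\ell$. If
$f=\operatorname{Softmax}(g)$, then $g-\log f$ is a multiple of the all-ones
vector, which is orthogonal to $y-f(x)$. So $g$ is a dual map, and
$D_\phi(y,f(x))$ is the Kullback--Leibler divergence. For one-hot $y$ this is the
cross-entropy.
\end{example}

\paragraph{Function classes}
Following \cite{DBS}, a class $\{g_w:w\in B\}$ is \emph{$(p,J)$-realistic} with
diameter $W$ if $B\subset\R^p$ has diameter at most $W$ and
$\|g_w(x)-g_{w'}(x)\|\le J\|w-w'\|$ for all $x,w,w'$.

\begin{definition}[\textbf{Pseudo-dimension}]
The \emph{patterns} of a class $\HH$ of real functions on pairs
$(x_1,t_1),\dots,(x_q,t_q)$ are the vectors $(\mathbf 1[h(x_i)>t_i])_{i\le q}$
with $h\in\HH$. The pseudo-dimension $\Pdim(\HH)$ is the largest $q$ for which
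some $q$ pairs have all $2^q$ patterns. For a class of maps into $\R^K$, it is the
pseudo-dimension of the real functions $(x,\ell)\mapsto h_\ell(x)$.
\end{definition}

The pseudo-dimension does not increase if we precompose with a fixed map, add a
fixed function, multiply by a positive constant, or clip. Throughout, $V$ is a
positive integer. We say that $\HH$ has \emph{growth $(V,\kappa)$}, where
$\kappa\ge e$, if it has at most $(\kappa q/V)^V$ patterns on any $q\ge V$ pairs.
We use two classical bounds (see \cite[Chapters 3 and 8]{AB}).
\begin{enumerate}
\item \textbf{(Sauer).} If $\Pdim(\HH)\le V$, then $\HH$ has growth $(V,e)$.
Consequently a union of $S$ such classes has pseudo-dimension at most
$C(V+\log S)$.
\item \textbf{(Warren).} If $h_w(x)$ is, for each $x$, a polynomial of degree at
most $k$ in $w\in\R^V$, then $\{h_w\}$ has growth $(V,4ek)$.
\end{enumerate}
Let $\N(\mathcal T,\|\cdot\|,\eta)$ be the least number of balls of radius $\eta$,
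with arbitrary centers, that cover a subset $\mathcal T$ of a normed space. The
next fact is proved by Dudley's sampling argument~\cite{Dudley}.

\begin{fact}\label{fact:cover}
If $\HH$ has growth $(V,\kappa)$ and values in $[-M,M]$, then
$\log\N(\HH,L^2(Q),\eta)\lesssim V\log(\kappa M/\eta)$ for every probability
measure $Q$ and every $\eta\in(0,M]$.
\end{fact}
\begin{proof}
Let $M=1$, and take $S\ge2$ functions at pairwise distance more than $\eta$. A
pair $(x,t)\sim Q\times\mathrm{Unif}[-1,1]$ distinguishes two of them, $h$ and
$h'$, with probability $\frac12\|h-h'\|_{L^1(Q)}\ge\eta^2/4$. By a union bound,
some $V+\lceil8\eta^{-2}\log S\rceil$ pairs distinguish all of them. Thus
$y=(\log S)/V$ satisfies $y\le\log(\kappa(2+8y/\eta^2))$, and so
$y\lesssim\log(\kappa/\eta)$.
\end{proof}

\paragraph{Concentration of measure}
Let $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. We use the inequalities of
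Hoeffding and McDiarmid, the Gaussian Poincar\'e inequality, and the following
standard facts~\cite{Vershynin,LT}.
\begin{enumerate}
\item[(F1)] Independent centered variables satisfy
$\|\sum_iX_i\|_{\psi_2}^2\lesssim\sum_i\|X_i\|_{\psi_2}^2$.
\item[(F2)] If $\|X_\ell\|_{\psi_2}\le s$ for $\ell\le K$, with any dependence,
then $\|\max_\ell|X_\ell|\|_{\psi_2}\lesssim s\sqrt{\log 2K}$ and
$\|(\sum_\ell X_\ell^2)^{1/2}\|_{\psi_2}\le s\sqrt K$.
\item[(F3)] \textbf{(Chaining).} If $\mathcal T$ lies in a ball of radius $b$ and
a centered process satisfies $\|X_v-X_{v'}\|_{\psi_2}\le s\|v-v'\|$, then
$\E\sup_{v\in\mathcal T}X_v\lesssim
s\int_0^b\sqrt{\log\N(\mathcal T,\|\cdot\|,\eta)}\,d\eta$.
\item[(F4)] \textbf{(Symmetrization and contraction).} For i.i.d.\ $X_i$,
$\E\sup_h\sum_i(h(X_i)-\E h(X_i))\le2\,\E\sup_h\sum_i\theta_ih(X_i)$. For
$\mathcal T\subseteq\R^n$ and $\beta$-Lipschitz $F_i:\R\to\R$,
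$\E\sup_{v\in\mathcal T}\sum_i\theta_iF_i(v_i)\le
\beta\,\E\sup_{v\in\mathcal T}\sum_i\theta_iv_i$.
\end{enumerate}

\begin{definition}[\textbf{$c$-isoperimetric and $c$-Gaussian}]
The law of $X\in\Delta$ is \emph{$c$-isoperimetric} if $h(X)$ is sub-Gaussian with
parameter $L\sqrt{c/d}$ for every real $L$-Lipschitz $h$. In that case
$\|h(X)-\E h(X)\|_{\psi_2}\lesssim L\sqrt{c/d}$. It is \emph{$c$-Gaussian} if it
is the law of $T(\zeta)$, where $\zeta$ is standard Gaussian in some $\R^N$ and
$T:\R^N\to\Delta$ is $\sqrt{c/d}$-Lipschitz.
\end{definition}

\begin{example}\label{ex:gauss}
The distribution $N(0,I/d)$ is $1$-Gaussian, and so is the uniform distribution on
$[0,d^{-1/2}]^d$. Caffarelli's contraction theorem~\cite{Caffarelli} says that a
density equal to $e^{-d\|x\|^2/(2c)}$ times a log-concave function is
$c$-Gaussian. The uniform distribution on $\Sph$, $d\ge3$, is $9$-Gaussian. Indeed,
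it is the image, under the $1$-Lipschitz exponential map, of the density
proportional to $(\sin\|v\|/\|v\|)^{d-2}$ on $\{v\in\R^{d-1}:\|v\|<\pi\}$. The
power series $-\log(\sin u/u)=u^2/6+\cdots$ has nonnegative coefficients, so
Caffarelli's theorem gives a map with Lipschitz constant
$\sqrt{3/(d-2)}\le\sqrt{9/d}$.
\end{example}

\subsection{Overfitting}

Let $(X,Y)$ have distribution $\D$ on $\Delta\times\Omega$, and put
\[
 \xi=Y-\E[Y|X],\qquad \sigma^2=\E\|\xi\|^2,\qquad
 \sigma_\phi^2=\E\big[\phi(Y)-\phi(\E[Y|X])\big].
\]
We assume $\sigma>0$. Note that $\|\xi\|_q\le d_q$ for $q=1,2,\infty$. Under the
assumptions of \cite{DBS}, $\sigma_\phi^2$ equals $\E D_\phi(Y,\E[Y|X])$, which is
the least possible expected loss~\cite{BGW}. As in \cite{BS,DBS}, a predictor
\emph{$\epsilon$-overfits} the samples $(X_i,Y_i)_{i\le n}$ if
\[
 \frac1n\sum_{i=1}^nD_\phi(Y_i,f(X_i))<\sigma_\phi^2-\epsilon .
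\]

\section{Proof of the main theorem}

We assume that the law of $X$ is a mixture of distributions $\D_1,\dots,\D_r$, and
we let $G_i\in[r]$ be the component from which $X_i$ is drawn.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\G$ be the
set of dual maps of a class of predictors, and suppose that $\|g(x)\|\le\gamma$
for all $g\in\G$ and $x\in\Delta$, where $\gamma>0$. Let $\epsilon>0$ and
$\delta\in(0,1)$, and draw
\begin{equation}\label{eq:n}
 n\ge C_0\,\epsilon^{-2}(\omega^2+r\,d_2^2\gamma^2)\log(2/\delta)
\end{equation}
independent samples from $\D$.
\begin{enumerate}
\item[(a)] Suppose that every $\D_j$ is $c$-isoperimetric and that $\G$ is
$(p,J)$-realistic with diameter $W$. Put
\[
 p_*=1+p\log(1+16d_2JW/\epsilon),\qquad
 \Lambda_a=\min\{d_2\sqrt K,\ d_1\sqrt{\log2K}\}.
\]
Then each of the following two bounds holds, with probability at least $1-\delta$,
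for all predictors in the class that $\epsilon$-overfit:
\begin{equation}\label{eq:a}
 \Lip_\infty(g)\ge\frac{\epsilon}{C_0\Lambda_a}\sqrt{\frac{nd}{c\,p_*}},
 \qquad\qquad
 \Lip(g)\ge\frac{\epsilon^2}{C_0\sigma^2\gamma}\sqrt{\frac{nd}{c\,p_*}}.
\end{equation}
\item[(b)] Suppose that every $\D_j$ is $c$-Gaussian and that $\Pdim(\G)\le V$.
Put $\Lambda_b=\min\{Kd_\infty,\ d_1\log2K\}$, and assume also that
$n\ge C_0\epsilon^{-2}r\Lambda_b^2\gamma^2\log2K$. Then, with probability at least
$1-\delta$, all predictors in the class that $\epsilon$-overfit satisfy
\begin{equation}\label{eq:b}
 \Lip_\infty(g)\ge\frac{\epsilon}{C_0\Lambda_b}\sqrt{\frac{nd}{c\,V}}.
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Remark}
In \cite{DBS} the predictors form a $(p,J)$-realistic class, and each coordinate of
$\nabla\phi$ is $L_g$-Lipschitz on their range. Then $\G$ is
$(p,\sqrt KL_gJ)$-realistic and $\Lip_\infty(g)\le L_g\Lip(f)$. Since
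$d_2\sqrt K\le Kd_\infty$, the first bound in \eqref{eq:a} implies their main
theorem up to absolute constants. Observation~\ref{obs:sharp} shows that
\eqref{eq:b} is optimal in $\epsilon,n,d$ and $V$.

\medskip
The proof starts from a shortened form of the decomposition in \cite{DBS}. For a
nonempty, uniformly Lipschitz $\G'\subseteq\G$, define
\[
 \Rad(\G')=\E\sup_{g\in\G'}\frac1n\sum_{i=1}^n\theta_i\ip{\xi_i}{g(X_i)}.
\]

\begin{lemma}[Decomposition]\label{lem:dec}
Assume \eqref{eq:n} with $C_0\ge32$. If $\Rad(\G')\le\epsilon/4$, then with
probability at least $1-\delta$ no predictor with dual map in $\G'$
$\epsilon$-overfits.
\end{lemma}
\begin{proof}
Put $\Phi=\phi(Y)-\phi(\E[Y|X])-\sigma_\phi^2$. By the definition of the loss,
\[
 D_\phi(Y,f(X))-\sigma_\phi^2=D_\phi(\E[Y|X],f(X))+\Phi-\ip{\xi}{g(X)}
 \ge\Phi-\ip{\xi}{g(X)}.
\]
The variable $\Phi$ is centered and lies in an interval of length $2\omega$. Its
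sample mean is therefore below $-\epsilon/4$ with probability at most
$e^{-n\epsilon^2/(32\omega^2)}\le\delta/2$. Let
$\Gamma=\sup_{g\in\G'}\frac1n\sum_i\ip{\xi_i}{g(X_i)}$. The summands are centered,
so $\E\Gamma\le2\Rad(\G')\le\epsilon/2$ by (F4). Changing one sample changes
$\Gamma$ by at most $2d_2\gamma/n$. By McDiarmid's inequality,
$\Gamma>3\epsilon/4$ with probability at most
$e^{-n\epsilon^2/(32d_2^2\gamma^2)}\le\delta/2$.
\end{proof}

Write $\bar g(j)=\int g\,d\D_j$, and let $\Rad_0(\G')$ be defined like $\Rad(\G')$
with $g(X_i)-\bar g(G_i)$ in place of $g(X_i)$.

\begin{observation}\label{obs:mean}
$\Rad(\G')\le\Rad_0(\G')+\sigma\gamma\sqrt{r/n}$.
\end{observation}
\begin{proof}
Since $\|\bar g(j)\|\le\gamma$, the means contribute at most
\[
 \frac\gamma n\sum_{j=1}^r\E\Big\|\sum_{i:G_i=j}\theta_i\xi_i\Big\|
 \le\frac{\gamma}{\sqrt n}\sum_{j=1}^r
 \big(\E\|\xi_1\|^2\mathbf 1[G_1=j]\big)^{1/2}
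 \le\sigma\gamma\sqrt{r/n}.\qedhere
\]
\end{proof}

Part (a) rests on the following estimates for finite classes.

\begin{lemma}\label{lem:finite}
Suppose that every $\D_j$ is $c$-isoperimetric and that $|\G'|\le e^{p_*}$. Let
$s=L\sqrt{c/d}$.
\begin{enumerate}
\item[(i)] If $\Lip_\infty(g)\le L$ on $\G'$, then
$\Rad_0(\G')\lesssim\Lambda_as\sqrt{p_*/n}$.
\item[(ii)] If $\Lip(g)\le L$ on $\G'$, then
$\Rad(\G')^2\le\sigma^2\big(r\gamma^2/n+C\gamma s\sqrt{p_*/n}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each coordinate of $u=g(X_i)-\bar g(G_i)$ has $\psi_2$ norm at most $Cs$. This
holds given $G_i$, and hence also unconditionally. Since
$|\ip{\xi_i}{u}|\le\min\{d_2\|u\|,d_1\|u\|_\infty\}$, fact (F2) gives
$\|\theta_i\ip{\xi_i}{u}\|_{\psi_2}\lesssim\Lambda_as$. Now apply (F1) to the sum
over $i$ and (F2) to the maximum over $\G'$.

(ii) Fix the samples and the labels $G_i$. For each sign vector $\theta$, let
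$g_\theta\in\G'$ maximize $\sum_i\theta_i\ip{\xi_i}{g(X_i)}$, and put
$b_i(x)=\E_\theta[\theta_ig_\theta(x)]$. The average over $\theta$ of the maximum
is $\sum_i\ip{\xi_i}{b_i(X_i)}$. Taking expectations and using Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 \Rad(\G')^2\le\sigma^2\,\E\,\frac1n\sum_i\|b_i(X_i)\|^2 .
\end{equation}
The $\theta_i$ are orthonormal, so Bessel's inequality gives
$\sum_i\|b_i(x)\|^2\le\gamma^2$ for every $x$. Hence
\begin{equation}\label{eq:bessel}
 \sum_i\int\|b_i\|^2d\D_{G_i}\le\sum_{j=1}^r\int\sum_i\|b_i\|^2d\D_j\le r\gamma^2.
\end{equation}
If $\theta'$ is an independent copy of $\theta$, then
$\|b_i(x)\|^2=\E_{\theta,\theta'}[\theta_i\theta_i'\ip{g_\theta(x)}{g_{\theta'}(x)}]$.
The products $\theta_i\theta_i'$ are again independent uniform signs. Therefore
\[
 \sum_i\Big(\|b_i(X_i)\|^2-\int\|b_i\|^2d\D_{G_i}\Big)
 \le\E_\theta\max_{g,g'\in\G'}\sum_i\theta_i
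 \Big(\ip{g(X_i)}{g'(X_i)}-\int\ip{g}{g'}\,d\D_{G_i}\Big).
\]
There are at most $e^{2p_*}$ functions $\ip{g}{g'}$, and each is real and
$2\gamma L$-Lipschitz. By isoperimetry, (F1) and (F2), the right side has
expectation at most $C\gamma s\sqrt{np_*}$. Combine this with \eqref{eq:cs} and
\eqref{eq:bessel}.
\end{proof}

We turn to part (b). We state the semigroup identity for two spaces, since
Section~\ref{sec:ridge} needs it on the sphere. In both, $P_t=e^{t\mathcal L}$ has
a symmetric positive density $p_t(x,z)$ with respect to a probability measure
$\mu$. Given $\zeta\sim\mu$, we draw $Z$ from $p_t(\zeta,z)\,d\mu(z)$ and put
$S=\nabla_z\log p_t(\zeta,Z)$. The laws of $(\zeta,Z)$ and $S$ depend on $t$.
\begin{enumerate}
\item \textbf{(Gaussian space).} Here $\mu$ is the standard Gaussian measure on
$\R^N$ and $P_th(z)=\int h(\rho z+\tau w)\,d\mu(w)$, with $\rho=e^{-t}$ and
$\tau=\sqrt{1-\rho^2}$. Mehler's formula for $p_t$ gives $S=(\rho/\tau)U$, where
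$U=(\zeta-\rho Z)/\tau$ is standard Gaussian and independent of $Z$.
\item \textbf{(Sphere).} Here $\mu$ is uniform on $\Sph$, $d\ge3$, and $\mathcal L$
is the Laplace--Beltrami operator. We have
\begin{equation}\label{eq:sphere}
 \|\nabla P_th\|\le e^{-(d-2)t}\Lip(h),\qquad \E\|S\|^2\le\frac{d-1}{2t}.
\end{equation}
The first bound is the Bakry--\'Emery gradient estimate~\cite{BGL}. The second
follows by integrating the Li--Yau inequality~\cite{LY},
$\|\nabla_z\log p_t\|^2-\partial_t\log p_t\le(d-1)/(2t)$, against $p_t\,d\mu$.
\end{enumerate}

\begin{lemma}[Interpolation]\label{lem:interp}
In either space, every Lipschitz function $h$ satisfies
\[
 h(\zeta)-\int h\,d\mu
 =2\int_0^\infty\E\big[\ip{\nabla P_th(Z)}{S}\,\big|\,\zeta\big]\,dt .
\]
\end{lemma}
\begin{proof}
Integration by parts gives, for $t>0$,
\[
 -\frac{d}{dt}P_{2t}h(x)=-2\int p_t(x,z)\,\mathcal LP_th(z)\,d\mu(z)
 =2\int\ip{\nabla_zp_t(x,z)}{\nabla P_th(z)}\,d\mu(z).
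\]
Integrate over $t$. The integral converges absolutely, by \eqref{eq:sphere} on the
sphere and because $\int_0^\infty(\rho/\tau)\,dt=\pi/2$ in Gaussian space.
\end{proof}

The next lemma bounds the entropy of the smoothed gradients in Gaussian space. The
bound does not involve the dimension $N$.

\begin{lemma}\label{lem:entropy}
Let $I$ be a finite set, and let $\HH$ be a class of functions $I\times\R^N\to\R$
that are $1$-Lipschitz in the second variable, with $\Pdim(\HH)\le V$. Fix $t>0$
and points $(j_i,z_i)_{i\le q}$ of $I\times\R^N$. Put
\[
 v(h)=\big(\nabla P_th(j_i,z_i)\big)_{i\le q},\qquad
 \|v\|_*^2=\frac1q\sum_i\|v_i\|^2,\qquad
 A=\sup_{h\in\HH}\frac1q\sum_iP_t|h|(j_i,z_i),
\]
where $P_t$ and $\nabla$ act on the second variable. Then, for $0<\eta\le1$,
\[
 \log\N(v(\HH),\|\cdot\|_*,\eta)\lesssim
 V\log\frac{2}{\eta\tau}+\min\{q,V\}\log(2+A).
\]
\end{lemma}
\begin{proof}
Let $Q=\mathrm{Unif}[q]\times\mu$ and $u_h(i,w)=h(j_i,\rho z_i+\tau w)$. This
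function is $\tau$-Lipschitz in $w$. Define a linear map on $L^2(Q)$ by
\[
 (\Psi u)_i=\frac\rho\tau\int u(i,w)\,w\,d\mu(w).
\]
The coordinates of $w$ are orthonormal in $L^2(\mu)$, so
$\|\Psi u\|_*\le\|u\|_{L^2(Q)}/\tau$. If $u$ is Lipschitz in $w$, then Gaussian
integration by parts gives $(\Psi u)_i=\frac\rho\tau\int\nabla_wu(i,w)\,d\mu(w)$.
In particular $v(h)=\Psi(u_h-\nu)$ for every function $\nu$ of $i$ alone.

\emph{Centering.} We choose a finite set $\mathcal C\subset\mathbb Z^q$ and a number
$B$ such that every $h$ has a $\nu\in\mathcal C$ with
$\|u_h-\nu\|_{L^1(Q)}\le B$. If $V\le q$, take $\mathcal C=\{0\}$ and $B=2+A$. If
$V>q$, let $\mathcal C$ consist of the integer vectors of $\ell_1$ norm at most
$qA$, so that
\[
 |\mathcal C|\le2^q\binom{q+\lfloor qA\rfloor}{q}\le(2e(1+A))^q.
\]
Rounding each $\int u_h(i,w)\,d\mu(w)$ toward zero gives a $\nu\in\mathcal C$, and
by the Poincar\'e inequality we may take $B=2$. In both cases
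\begin{equation}\label{eq:center}
 \log|\mathcal C|+V\log B\lesssim V+\min\{q,V\}\log(2+A).
\end{equation}

\emph{Clipping.} Put $M=4B/\eta^2$ and $\tilde u=\clip_M(u_h-\nu)$. The function
$u_h-\nu-\tilde u$ is $\tau$-Lipschitz in $w$, and it vanishes on the open set
$\{|u_h-\nu|<M\}$. The gradient formula for $\Psi$, followed by Jensen's and
Markov's inequalities, gives
\[
 \|v(h)-\Psi\tilde u\|_*^2\le Q(|u_h-\nu|\ge M)\le\eta^2/4 .
\]

\emph{Covering.} For fixed $\nu$, the functions $\tilde u$ have pseudo-dimension at
most $V$. By Fact~\ref{fact:cover} they have an $(\eta\tau/2)$-cover in $L^2(Q)$
whose size has logarithm at most $CV\log(8eB/(\eta^3\tau))$. The images under
$\Psi$ of these covers, over all $\nu\in\mathcal C$, form an $\eta$-cover of
$v(\HH)$. The claim follows from \eqref{eq:center}.
\end{proof}

We can now prove the main estimate. Its scalar case says that, for centered
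Lipschitz functions of a Gaussian vector, a class of pseudo-dimension $V$ obeys the
same bound as a class with $e^V$ members.

\begin{lemma}\label{lem:key}
Let $\HH$ be a class of maps $h:[r]\times\R^N\to\R^K$ with $\Pdim(\HH)\le V$.
Suppose that each $h_\ell(j,\cdot)$ is $1$-Lipschitz and has Gaussian mean
$\bar h_\ell(j)\in[-1,1]$. Let $(G_i,\zeta_i,\lambda_i)_{i\le n}$ be i.i.d.\
triples, where $\zeta_i$ is standard Gaussian and independent of $G_i\in[r]$, and
$\|\lambda_i\|_1\le1$. The vector $\lambda_i\in\R^K$ may depend on
$(G_i,\zeta_i)$. Then
\[
 R:=\E\sup_{h\in\HH}\frac1n\sum_{i=1}^n
 \theta_i\ip{\lambda_i}{h(G_i,\zeta_i)-\bar h(G_i)}
 \lesssim\log(2K)\sqrt{\frac Vn}.
\]
\end{lemma}
\begin{proof}
All expectations below are finite, because $|h_\ell(j,w)|\le1+\|w\|+\sqrt N$.

\emph{Step 1: passing to gradients.} For each $t$, draw $Z_i$ from $\zeta_i$ using
fresh randomness, and let $U_i=(\zeta_i-\rho Z_i)/\tau$. Put
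$v_{i\ell}(h)=\nabla P_th_\ell(G_i,Z_i)$, a vector of norm at most $1$. Apply
Lemma~\ref{lem:interp} to each $h_\ell(G_i,\cdot)$, and move the supremum inside the
integral and the conditional expectation. This gives
\begin{equation}\label{eq:step1}
 R\le\frac2n\int_0^\infty\frac\rho\tau\,\E\sup_{h}\Xi_{v(h)}\,dt,
 \qquad \Xi_v=\sum_i\theta_i\sum_\ell\lambda_{i\ell}\ip{v_{i\ell}}{U_i}.
\end{equation}

\emph{Step 2: chaining.} Condition on $(G_i,Z_i)_{i\le n}$. The set $v(\HH)$ is now
fixed, the triples $(\theta_i,\lambda_i,U_i)$ are independent, and each $U_i$ is
still standard Gaussian. For a fixed array $v$, the $i$th term of $\Xi_v$ is
symmetric and bounded in absolute value by $\max_\ell|\ip{v_{i\ell}}{U_i}|$. By
(F1) and (F2),
\[
 \|\Xi_v\|_{\psi_2}\lesssim\sqrt{n\log2K}\,\|v\|_\circ,\qquad
 \|v\|_\circ^2=\frac1n\sum_i\max_\ell\|v_{i\ell}\|^2 .
\]
Apply Lemma~\ref{lem:entropy} with $I=[r]\times[K]$ to the $q=nK$ points
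$((G_i,\ell),Z_i)$. We have $\|v\|_\circ\le\sqrt K\|v\|_*$ and
$\|v(h)\|_\circ\le1$, and $\Xi_v$ is linear in $v$. So (F3) bounds the conditional
expectation of $\sup_h\Xi_{v(h)}$ by
\[
 C\sqrt{n\log2K}\,\Big(\sqrt{V\log(2K/\tau)}+\sqrt{\min\{nK,V\}\log(2+A)}\Big).
\]
Since $P_t|h_\ell|(G_i,Z_i)=\E[\,|h_\ell(G_i,\zeta_i)|\mid G_i,Z_i]$, Jensen's
inequality gives, for every $t$,
\[
 \E A\le a:=\frac1K\sum_\ell\E\sup_h\frac1n\sum_i|h_\ell(G_i,\zeta_i)| .
\]
The function $\sqrt{\log(2+\cdot)}$ is concave, and
$\int_0^\infty(\rho/\tau)\sqrt{\log(2/\tau)}\,dt<\infty$. Hence \eqref{eq:step1}
yields
\begin{equation}\label{eq:step2}
 R\lesssim\log(2K)\sqrt{V/n}+\sqrt{\log(2K)\,\min\{K,V/n\}\,\log(2+a)} .
\end{equation}

\emph{Step 3: the case $K=1$ and $\lambda_i=1$.} We have $|\bar h|\le1$, and
$\E|h-\bar h|\le1$ by the Poincar\'e inequality. Symmetrization and contraction,
applied to the functions $|h-\bar h|$, give $a\le2+2R$. With $x=\sqrt{V/n}$,
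inequality \eqref{eq:step2} becomes
\[
 R\le Cx+\min\{1,x\}\cdot C\sqrt{\log(4+2R)}.
\]
There is an absolute constant $C'$ with $C\sqrt{\log(4+2R)}\le C'+R/2$ for all
$R\ge0$. Thus $R\le(C+C')x+R/2$, and so $R\lesssim x$ and $a\le2+Cx$.

\emph{Step 4: the general case.} Step 3, applied to each coordinate, gives
$a\le2+C\sqrt{V/n}$. Therefore $\log(2+a)\lesssim\log(2K)+V/(nK)$, and
\[
 \min\{K,V/n\}\log(2+a)\lesssim(V/n)\log 2K .
\]
Substitute this into \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each of the three bounds, let $L$ be its right side and put $s=L\sqrt{c/d}$. Let
$\G'$ consist of those $g\in\G$ for which the left side is at most $L$. We may
assume that $\G'$ is nonempty. By Lemma~\ref{lem:dec}, it suffices to show that
$\Rad(\G')\le\epsilon/4$.

(a) Among the parameters $w$ with $g_w\in\G'$, choose a maximal
$\epsilon/(8d_2J)$-separated set. By comparison of volumes it has at most
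$(1+16d_2JW/\epsilon)^p\le e^{p_*}$ elements. The corresponding class
$\G''\subseteq\G'$ satisfies $\Rad(\G')\le\Rad(\G'')+\epsilon/8$. For the first
bound, Observation~\ref{obs:mean}, Lemma~\ref{lem:finite}(i) and \eqref{eq:n} give
$\Rad(\G'')\lesssim\epsilon/\sqrt{C_0}$. For the second bound,
Lemma~\ref{lem:finite}(ii) and \eqref{eq:n} give
$\Rad(\G'')^2\lesssim\epsilon^2/C_0$. In both cases $\Rad(\G'')\le\epsilon/8$ if
$C_0$ is large enough.

(b) Realize $X_i$ as $T_{G_i}(\zeta_i)$, where each $T_j$ is
$\sqrt{c/d}$-Lipschitz and the standard Gaussian $\zeta_i$ is independent of $G_i$.
After adding dummy coordinates, the $T_j$ have a common domain $\R^N$. Draw $Y_i$
from its conditional law given $X_i$. For $g\in\G'$, let $\nu(g,j)\in\mathbb Z^K$ be
$\bar g(j)/s$ with each coordinate rounded toward zero, and put
\[
 h_g(j,w)=g(T_j(w))/s-\nu(g,j).
\]
Each coordinate of $h_g(j,\cdot)$ is $1$-Lipschitz and has mean in $[-1,1]$.

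Since $\nu(g,j)$ is an integer vector,
$\|\nu(g,j)\|_1\le\|\nu(g,j)\|^2\le\gamma^2/s^2$. The array $(\nu(g,j))_{j\le r}$
therefore takes at most $(2K+1)^{r\gamma^2/s^2}$ values. The maps $h_g$ with a given
array have pseudo-dimension at most $V$. So the class of all $h_g$ has
pseudo-dimension at most some
\[
 V'\lesssim V+r\gamma^2s^{-2}\log2K .
\]
Note that $g(X_i)-\bar g(G_i)=s\,(h_g(G_i,\zeta_i)-\bar h_g(G_i))$.
Lemma~\ref{lem:key} with $\lambda_i=\xi_i/d_1$ gives
$\Rad_0(\G')\lesssim s\,d_1\log(2K)\sqrt{V'/n}$. Its scalar case, applied to each
coordinate with $\lambda_i=\xi_{i\ell}/d_\infty$, gives
$\Rad_0(\G')\lesssim sKd_\infty\sqrt{V'/n}$. With Observation~\ref{obs:mean} we
obtain
\[
 \Rad(\G')\lesssim\Lambda_bs\sqrt{\frac Vn}
 +\Lambda_b\gamma\sqrt{\frac{r\log2K}{n}}+\sigma\gamma\sqrt{\frac rn}
 \lesssim\frac{\epsilon}{\sqrt{C_0}}.
\]
This is at most $\epsilon/4$ if $C_0$ is large enough.
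\end{proof}

To see that \eqref{eq:b} is optimal, we discretize the construction of
\cite{BS}, which interpolates the data after projecting it to a lower dimension.

\begin{observation}\label{obs:sharp}
Let $X\sim N(0,I/d)$, let $Y$ be an independent uniform sign, and use the square
loss. Let $n\ge2$, $\epsilon\in(0,1)$ and $V=6nk$, where $k$ is an integer with
$C\log n\le k\le d$. There is a class of pseudo-dimension at most $V$, whose members
have Lipschitz constant at most $10\epsilon\sqrt{nd/V}$, such that with probability
at least $1-1/n$ some member $\epsilon$-overfits.
\end{observation}
\begin{proof}
Let $u(x)=\sqrt{d/k}\,(x_1,\dots,x_k)$. Fix a $\frac18$-net, of size at most $33^k$,
of the ball of radius $2$ in $\R^k$. For each set $E$ of at most $n$ net points, put
$f_E(x)=\epsilon\clip_1(2-4\operatorname{dist}(u(x),E))$, with
$f_\emptyset=-\epsilon$. There are at most $2^V$ such functions, and
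$\Lip(f_E)\le4\epsilon\sqrt{d/k}\le10\epsilon\sqrt{nd/V}$. By the tail bounds for
the $\chi^2$ distribution, with probability at least $1-n^2e^{-k/16}$ the points
$u(X_i)$ lie in the ball and are at pairwise distance at least $1$. Let $E$ consist
of a nearest net point to each $u(X_i)$ with $Y_i=1$. Then $f_E(X_i)=\epsilon Y_i$
for all $i$, and the training loss is $(1-\epsilon)^2<\sigma_\phi^2-\epsilon$.
\end{proof}

\section{Specializing the result to specific losses}

The following corollaries are proved in Appendix~\ref{app}. We begin with the square
loss, where the noise may depend on the covariate in any way.

\begin{corollary}[\textbf{Regression with many outputs}]\label{cor:reg}
Let the responses, and the members of a $(p,J)$-realistic class $\F$ with diameter
$W$, take values in the unit ball of $\R^K$. Let the law of $X$ be a mixture of $r$
$c$-isoperimetric distributions, and let $n\ge Cr\epsilon^{-2}\log(2/\delta)$. With
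probability at least $1-\delta$, every $f\in\F$ that $\epsilon$-overfits for the
square loss satisfies
\[
 \Lip(f)\gtrsim\max\Big\{\epsilon^2,\frac{\epsilon}{\sqrt K}\Big\}
 \sqrt{\frac{nd}{c\,(1+p\log(1+64JW/\epsilon))}} .
\]
\end{corollary}

Next, fix a feedforward ReLU architecture with $p$ weights and biases, $D$ layers,
and $K$ affine output units. A \emph{network} is the function computed by this
architecture for any real values of the parameters.

\begin{corollary}[\textbf{Regression with arbitrary weights}]\label{cor:relu}
Let the responses lie in $[-1,1]^K$, let the law of $X$ be a mixture of $r$
$c$-Gaussian distributions, and let $n\ge CrK^3\epsilon^{-2}\log(2K/\delta)$. With
probability at least $1-\delta$, every network $f$ with
$\frac1n\sum_i\|f(X_i)-Y_i\|^2<\sigma^2-\epsilon$ satisfies
\[
 \Lip(f)\gtrsim\frac{\epsilon}{K}\sqrt{\frac{nd}{c\,pD\log2p}} .
\]
\end{corollary}

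For classification with $K\ge2$ classes, the responses are one-hot vectors and
$\sigma_\phi^2$ is the conditional entropy $H(Y|X)$.

\begin{corollary}[\textbf{Classification}]\label{cor:class}
Let $\G$ be a class of logit maps $\Delta\to[-M,M]^K$, where $M\ge1$. In each case
below, with probability at least $1-\delta$, the bound holds for every $g\in\G$ such
that $\operatorname{Softmax}(g)$ has training cross-entropy less than
$H(Y|X)-\epsilon$.
\begin{enumerate}
\item[(a)] If the law of $X$ is a mixture of $r$ $c$-isoperimetric distributions,
$\G$ is $(p,J)$-realistic with diameter $W$, and
$n\ge CrKM^2\epsilon^{-2}\log(2/\delta)$, then
\[
 \Lip_\infty(g)\gtrsim\frac{\epsilon}{\sqrt{\log K}}
 \sqrt{\frac{nd}{c\,(1+p\log(1+32JW/\epsilon))}} .
\]
\item[(b)] If the law of $X$ is a mixture of $r$ $c$-Gaussian distributions, $\G$
consists of networks, and $n\ge CrKM^2\epsilon^{-2}\log^3(2K)\log(2/\delta)$, then
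\[
 \Lip_\infty(g)\gtrsim\frac{\epsilon}{\log K}\sqrt{\frac{nd}{c\,pD\log2p}} .
\]
\end{enumerate}
\end{corollary}

\paragraph{Remark}
The classification corollary of \cite{DBS} has the prefactor $\epsilon/K$ and a
sample size of order $K^3$. It also needs a positive lower bound on all conditional
class probabilities. We avoid that assumption because Lemma~\ref{lem:dec} never
evaluates $\nabla\phi$ at $\E[Y|X]$.

\section{Extension to arbitrary activations}\label{sec:ridge}

Let $d\ge3$, and let $\HH_m$ be the class of functions
\[
 h(x)=\sum_{j=1}^m\psi_j(\ip{w_j}{x}),\qquad x\in\Sph,
\]
where the $w_j$ are unit vectors and the $\psi_j:[-1,1]\to\R$ are arbitrary
continuous functions. It contains every two-layer network of width $m$ with a
continuous activation. An affine skip connection counts as one more neuron. Already
$\HH_1$ has infinite pseudo-dimension.

\begin{theorem}\label{thm:ridge}
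Let $X$ be uniform on $\Sph$, let $\Omega=[-1,1]$, and let $\phi$ have a
$\beta$-Lipschitz derivative. Let $n\ge C\beta^2\epsilon^{-2}\log(2/\delta)$. With
probability at least $1-\delta$, every $h\in\HH_m$ such that $\clip_1\circ h$
$\epsilon$-overfits satisfies
\[
 \Lip(h)\gtrsim\frac{\epsilon}{\beta}\sqrt{\frac{n}{m\log d}} .
\]
\end{theorem}

\paragraph{Remark}
With independent random signs and the square loss, an exact fit $\frac12$-overfits.
So the theorem proves the conjecture of \cite{BLN} on the sphere up to the factor
$\sqrt{\log d}$. For an activation that is a polynomial of degree $k$, this factor is
not needed. The network is then a polynomial of degree $k+1$ in $O(md)$ parameters,
and Warren's bound gives $\Pdim\lesssim md\log(k+2)$. Theorem~\ref{thm:main}(b) and
Example~\ref{ex:gauss}, applied to the clipped networks, give
$\Lip(h)\gtrsim\sqrt{n/(m\log(k+2))}$ whenever $n\ge C\log(2/\delta)$. In
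\cite{BLN} the polynomial case is treated for $n\approx d^k$.

\medskip
The proof replaces Lemma~\ref{lem:entropy} by the following estimate. Let
$\HH_m^1$ be the set of $1$-Lipschitz members of $\HH_m$. In this section $P_t$ is
the heat semigroup of the sphere, and gradients are tangential.

\begin{lemma}\label{lem:ridge-entropy}
Fix $t>0$, points $z_1,\dots,z_n\in\Sph$ and a probability vector $\pi$ on $[n]$.
Put $v(h)=(\nabla P_th(z_i))_{i\le n}$, $\|v\|_\pi^2=\sum_i\pi_i\|v_i\|^2$ and
$u=\min\{1,td\}$. Then, for $0<\eta\le1$,
\[
 \log\N(v(\HH_m^1),\|\cdot\|_\pi,\eta)\lesssim\frac{md\log d}{u^{3/4}\,\eta}.
\]
\end{lemma}
\begin{proof}
We use standard facts about spherical harmonics~\cite{AH}. The harmonics of degree
$a$ form an eigenspace of $-\mathcal L$ with eigenvalue $e_a=a(a+d-2)\ge a^2$. Its
dimension $N_a$ satisfies
\[
 N_a\le\binom{a+d}{d}=\sum_b\binom ab\binom db
 \le\Big(\sum_b\frac{(ad)^{b/2}}{b!}\Big)^2=e^{2\sqrt{ad}} .
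\]
For an orthonormal basis $(F_b)$ of this space, $\sum_b\|\nabla F_b(z)\|^2$ is
rotation invariant, and so it equals its mean $e_aN_a$. Let $h_a$ be the component
of degree $a$ of $h\in\HH_m^1$. Since
$e_a\|h_a\|_{L^2}^2\le\int\|\nabla h\|^2d\mu\le1$, Cauchy--Schwarz gives
$\|\nabla h_a(z)\|\le\sqrt{N_a}\le e^{\sqrt{ad}}$ for every $z$.

Put $\tilde h=\sum_{a\le k}e^{-te_a}h_a$, where
$k=\lceil C_1d\,u^{-2/3}\eta^{-1/2}\rceil$ and $C_1\ge2$. For $a>k$ we have
$te_a\ge u(a/d)^{3/2}\sqrt{ad}\ge2\sqrt{ad}$. Hence, if the absolute constant $C_1$
is large enough,
\[
 \sup_z\|\nabla P_th(z)-\nabla\tilde h(z)\|\le\sum_{a>k}e^{-\sqrt{ad}}
 \le\frac{C}{k^2}\le\frac\eta2 .
\]
In particular $\|\nabla\tilde h\|\le2$, by \eqref{eq:sphere}. These estimates use
only the Lipschitz constant of $h$, and no bound on the individual $\psi_j$.

The map $h\mapsto\tilde h$ is linear. By the Funk--Hecke formula, it sends a
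function of $\ip{w}{x}$ to a polynomial of degree at most $k$ in $\ip{w}{x}$. Thus
\[
 \tilde h(x)=\sum_{j=1}^m\sum_{a=0}^k b_{ja}\ip{w_j}{x}^a
\]
for some real coefficients $b_{ja}$. Each coordinate of $\nabla\tilde h(z_i)$ is
therefore a polynomial of degree at most $k+1$ in the $V=m(d+k+1)$ variables
$(w_j,b_{ja})$. By Warren's bound, the functions
$(i,\ell)\mapsto(\nabla\tilde h(z_i))_\ell$ have growth $(V,4e(k+1))$. Apply
Fact~\ref{fact:cover} to them with $M=2$, $Q=\pi\times\mathrm{Unif}[d]$ and radius
$\eta/(2\sqrt d)$. This gives an $\eta$-cover of $v(\HH_m^1)$ whose size has
logarithm at most
\[
 CV\log\frac{Ckd}{\eta}
 \lesssim\frac{md}{u^{2/3}\eta^{1/2}}\log\frac{d}{u\eta}
 \lesssim\frac{md\log d}{u^{3/4}\,\eta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ridge-rad}
For independent uniform $X_1,\dots,X_n\in\Sph$,
\[
 \E\sup_{h\in\HH_m^1}\frac1n\sum_i\theta_i\Big(h(X_i)-\int h\,d\mu\Big)
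 \lesssim\sqrt{\frac{m\log d}{n}} .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:interp} with $\zeta_i=X_i$, the left side is at most
\begin{equation}\label{eq:ridge1}
 \frac2n\int_0^\infty\E\sup_{h\in\HH_m^1}
 \sum_i\theta_i\ip{\nabla P_th(Z_i)}{S_i}\,dt .
\end{equation}
Fix $t$ and condition on all the $Z_i$ and $\|S_i\|$. By rotation invariance, the
$S_i$ are then independent and uniform on spheres in the tangent spaces at the
$Z_i$. Hence $\|\ip{v_i}{S_i}\|_{\psi_2}\lesssim\|v_i\|\|S_i\|/\sqrt d$ for fixed
$v_i\in\R^d$. Put $\Sigma^2=\sum_i\|S_i\|^2$, which we may assume is positive, and
$\pi_i=\|S_i\|^2/\Sigma^2$. By (F1),
\[
 \Big\|\sum_i\theta_i\ip{v_i}{S_i}\Big\|_{\psi_2}
 \lesssim\frac{\Sigma}{\sqrt d}\|v\|_\pi .
\]
By \eqref{eq:sphere} and $d\ge3$, we have $\|v(h)\|_\pi\le e^{-td/3}$. So (F3) and
Lemma~\ref{lem:ridge-entropy} bound the conditional expectation of the supremum by
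$C\Sigma\sqrt{m\log d}\;u^{-3/8}e^{-td/6}$. Also $\E\Sigma\le\sqrt{nd/t}$ by
\eqref{eq:sphere}. After the substitution $y=td$, the quantity \eqref{eq:ridge1} is
at most
\[
 C\sqrt{\frac{m\log d}{n}}\int_0^\infty y^{-1/2}\min\{1,y\}^{-3/8}e^{-y/6}\,dy,
\]
and this integral is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Subtracting a linear function from $\phi$ changes neither the loss nor
$\sigma_\phi^2$. So we may assume $\phi'(0)=0$, and then $\omega\le\beta$ and we can
take $\gamma=\beta$. Thus \eqref{eq:n} holds with $r=1$. Let
\[
 \G'=\{\phi'\circ\clip_1\circ h:\ h\in\HH_m,\ \Lip(h)\le L\}.
\]
If $|\int h\,d\mu|>1+2L$, then $\clip_1\circ h$ is the constant $1$ or $-1$, and we
may replace $h$ by that constant. We may therefore restrict to
$|\int h\,d\mu|\le1+2L$. The maps $y\mapsto\xi_i\phi'(\clip_1y)$ are
$2\beta$-Lipschitz, so contraction and Lemma~\ref{lem:ridge-rad} give
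\[
 \Rad(\G')\le2\beta\Big(\frac{1+2L}{\sqrt n}+CL\sqrt{\frac{m\log d}{n}}\Big).
\]
This is at most $\epsilon/4$ when $L$ is a sufficiently small absolute multiple of
$(\epsilon/\beta)\sqrt{n/(m\log d)}$. Lemma~\ref{lem:dec} completes the proof.
\end{proof}

\section{Discussion}

For Lipschitz images of Gaussians, the pseudo-dimension alone limits how smoothly a
class can fit noise, whatever the size of its weights. Our arguments leave three
questions open.
\begin{enumerate}
\item Does Theorem~\ref{thm:main}(b) hold for all $c$-isoperimetric distributions?
Our proof needs concentration to survive conditioning on a noisy copy of the sample,
and the definition of isoperimetry does not provide this.
\item Can the factor $\log d$ be removed from Theorem~\ref{thm:ridge}? It comes from
counting the patterns of polynomials whose degree is of order $d$. Removing it would
settle the conjecture of \cite{BLN} on the sphere, which we have not done even for
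the ReLU activation.
\item Can $\epsilon^2$ be replaced by $\epsilon$ in Corollary~\ref{cor:reg}? By
\cite{PeterMod}, it can for a single isoperimetric distribution when the noise is
independent of the covariate.
\end{enumerate}

\appendix
\section{Proofs of corollaries of the main theorem}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Take $\Omega$ to be the unit ball and $g=2f$. Then $\G$ is $(p,2J)$-realistic, and
$\omega=1$, $d_2=\gamma=2$, $\sigma^2\le1$ and $\Lambda_a\le2\sqrt K$. Apply whichever
bound in \eqref{eq:a} has the larger right side.
\end{proof}

For the other corollaries we use a theorem of Bartlett, Harvey, Liaw and
Mehrabian~\cite{BHLM}. For a ReLU architecture with one output, $p$ parameters and
$D$ layers, the sets $\{x:f(x)>0\}$, over all real values of the parameters, have VC
dimension $O(pD\log2p)$. It follows that the networks with $K$ outputs satisfy
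\begin{equation}\label{eq:pdim}
 \Pdim\lesssim pD\log2p .
\end{equation}
Indeed, suppose that $2^q$ networks realize all patterns on the pairs
$((x_i,\ell_i),t_i)_{i\le q}$. Choose $T$ larger than all their outputs at all the
$x_i$. Let $y_i\in\R^K$ have $t_i$ in coordinate $\ell_i$ and $T$ elsewhere. For each
of these networks $f$, the function
$(x,y)\mapsto\sum_\ell\max\{0,f_\ell(x)-y_\ell\}$ is positive at $(x_i,y_i)$ exactly
when $f_{\ell_i}(x_i)>t_i$. This function is computed by a fixed architecture with
one output, $D+1$ layers and $O(p+K)=O(p)$ parameters, which proves \eqref{eq:pdim}.

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Clip each output to $[-1,1]$. This does not increase the training loss, the
Lipschitz constant or the pseudo-dimension. For the clipped class,
$\Omega=[-1,1]^K$ and $g=2f$, so $\omega=K$, $d_2=\gamma=2\sqrt K$ and
$\Lambda_b\le2K$. Apply Theorem~\ref{thm:main}(b) with \eqref{eq:pdim}.
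\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
By Example~\ref{ex:loss}, the logits are dual maps. For the simplex we have $d_1=2$,
$d_2=\sqrt2$ and $\omega=\log K$, and we may take $\gamma=M\sqrt K$. Hence
$\Lambda_a\lesssim\sqrt{\log K}$ and $\Lambda_b\lesssim\log K$. Part (a) follows from
the first bound in \eqref{eq:a}, and part (b) from \eqref{eq:b} and
\eqref{eq:pdim}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning:
Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{AH} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on
the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov
Diffusion Operators}. Springer, 2014.
\bibitem{BGW} A.~Banerjee, X.~Guo and H.~Wang. On the optimality of conditional
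expectation as a Bregman predictor. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight
VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{vonBerg} J.~von Berg, A.~Fono, M.~Datres, S.~Maskey and G.~Kutyniok. The price
of robustness: stable classifiers need overparameterization. arXiv:2603.02806, 2026.
\bibitem{BLN} S.~Bubeck, Y.~Li and D.~Nagaraj. A law of robustness for two-layers neural
networks. \emph{COLT}, 2021.
\bibitem{BS} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry.
\emph{NeurIPS}, 2021; \emph{J. ACM} 70, 2023.
\bibitem{Caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation
and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem{DBS} S.~Das, J.~Batra and P.~Srivastava. A direct proof of a unified law of
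robustness for Bregman divergence losses. arXiv:2405.16639, 2024.
\bibitem{Dudley} R.~M. Dudley. Central limit theorems for empirical measures.
\emph{Ann. Probab.} 6, 1978.
\bibitem{Gao} R.~Gao, T.~Cai, H.~Li, C.-J. Hsieh, L.~Wang and J.~D. Lee. Convergence of
adversarial training in overparametrized neural networks. \emph{NeurIPS}, 2019.
\bibitem{IVV} P.~Ivanisvili, R.~van Handel and A.~Volberg. Rademacher type and Enflo type
coincide. \emph{Ann. of Math.} 192, 2020.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer,
1991.
\bibitem{LY} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator.
\emph{Acta Math.} 156, 1986.
\bibitem{Madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep
learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{Maiorov} V.~E. Maiorov. On best approximation by ridge functions.
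\emph{J. Approx. Theory} 99, 1999.
\bibitem{More} M.~More, A.~Das, J.~Ponde, H.~Mandal, V.~Varadarajan and D.~Gupta. Does
order matter: connecting the law of robustness to robust generalization.
arXiv:2602.20971, 2026.
\bibitem{PeterLC} T.~J. Peter. A law of robustness for log-concave covariates.
arXiv:2611.03653, 2026.
\bibitem{PeterMod} T.~J. Peter. A modular law of robustness: heterogeneous mixtures,
vector-valued predictors, and dependent data. arXiv:2612.36590, 2026.
\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In
\emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{Shmalo} Y.~Shmalo. A law of robustness for two-layer neural networks with
arbitrary weights. arXiv:2607.07778, 2026.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{WHZ} Y.~Wu, H.~Huang and H.~Zhang. A law of robustness beyond isoperimetry.
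\emph{ICML}, 2023.
\end{thebibliography}

\end{document}
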